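\documentclass[reqno]{amsart}

\usepackage{amssymb,enumerate}

\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\norm}[1]{\left\|#1\right\|}
\newcommand*{\set}[1]{\left\{#1\right\}}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Wt}{\widetilde W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title[Growth of mBm without chaining]{Growth of multifractional Brownian
motion without chaining, with a short proof of strong consistency in the
non-ergodic Ornstein--Uhlenbeck model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Dozzi, Kozachenko, Mishura and
Ralchenko that the least-squares estimator of a positive drift parameter is
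strongly consistent in the Ornstein--Uhlenbeck model driven by harmonizable
multifractional Brownian motion (mBm). As in their theorem, the Hurst function
takes values in a compact subset of $(1/2,1)$ and is H\"older of order greater
than $1/2$. One integration by parts in the frequency variable turns such an
mBm into an absolutely convergent Lebesgue integral. This shows that its
trajectories grow at most linearly, and no finer growth estimate is needed. The
same bound gives strong consistency for zero drift. A separate short argument,
based on the mean value property of analytic functions, recovers the bounds of
the same authors for the trajectories and increments of mBm, with Gaussian
tails, for H\"older Hurst functions with values in a compact subset of $(0,1)$.
\end{abstract}

\maketitle

\section{Introduction}
This paper has two aims. The first is to give a simple proof of the main
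theorem of Dozzi, Kozachenko, Mishura and Ralchenko \cite[Theorem~4.3]{DKMR}.
Let $Y$ be a harmonizable multifractional Brownian motion (mBm) whose Hurst
function takes values in a compact subset of $(1/2,1)$ and is H\"older of order
greater than $1/2$, and let $dX_t=\theta X_t\,dt+dY_t$ with $\theta>0$. The
theorem says that $\int_0^TX_t\,dX_t\big/\int_0^TX_t^2\,dt\to\theta$ with
probability~1. The second aim is to prove directly the two main growth theorems
of that paper \cite[Theorems~3.4 and~3.8]{DKMR}, which concern H\"older Hurst
functions with values in any compact subset of $(0,1)$. All three theorems are
obtained under their original hypotheses. Under the hypotheses of the first one
we also prove strong consistency for $\theta=0$, where \cite{DKMR} gives
convergence in probability. The case $\theta<0$ is not considered.

For fractional Brownian motion (fBm), the non-ergodic estimation problem was
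treated in \cite{BESO,KMM}. The proof for mBm in \cite{DKMR} starts from
chaining and metric entropy, passes to weighted suprema on the half-axis and on
a strip, deduces the two growth theorems, and uses them to estimate fractional
derivatives and finally $\int_0^TX_t\,dY_t$. The closest earlier work is that
of El Machkouri, Es-Sebaiy and Ouknine \cite{EMESO} on general Gaussian noise.
They evaluate $\int_0^TX_t\,dX_t$ by the chain rule and pass to the limit in
$e^{-\theta t}X_t$, and we use this reduction. It leaves two things to be
proved: that $e^{-\theta t}Y_t\to0$ with probability~1, and that the limit of
$e^{-\theta t}X_t$ is not zero. Neither follows from local regularity and a
variance bound alone (see Remark~\ref{rem:general}). The first is the real
difficulty, since it involves a supremum over the half-axis. Besides entropy,
the tools in use for such suprema include the Garsia--Rodemich--Rumsey
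inequality \cite{GRR}, which Haress and Richard \cite{HR} combine with global
variance estimates for the Mandelbrot--Van Ness field; wavelet expansions
\cite{AB}; and, for self-similar processes, reduction to growth theorems for
stationary ones \cite{MRS}.

None of these tools is needed here. The harmonizable kernel and its derivative
decay like $u^{-H_t-1/2}$ in the frequency $u$, so they are integrable at
infinity when $H_t>1/2$. We write the white noise in the frequency variable as
$dV+V\,du$, where $V$ has bounded variance, and integrate by parts. The
triangle inequality then gives $\abs{Y_t}\le(1+t)\xi$ for all $t$ at once, and
$\xi$ is finite because its mean is. This uses no maximal inequality, no
estimate of increments and no Borel--Cantelli argument. The limit of
$e^{-\theta t}X_t$ is nonzero because the real part of the kernel has constant
sign. Integration by parts in Wiener integrals goes back to Paley, Wiener and
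Zygmund \cite{PWZ}, and passing through an auxiliary process is in the spirit
of the factorization method \cite{DKZ}. We have not found this argument for the
growth of mBm in the literature.

For the two growth theorems we express mBm through one Gaussian analytic
function on the upper half-plane, which does not depend on the Hurst function.
Unterberger \cite{Unt} realized fBm as the boundary value of an analytic
process, and obtained its regularity from Kolmogorov's criterion. We use
instead the mean value property, a standard device for Gaussian analytic
functions \cite{HKPV}. Reading boundary smoothness from interior growth is an
idea of Hardy and Littlewood \cite{HL}, and controlling a whole trajectory by
one exponential integral is an idea of \cite{GRR}. The logarithm in our bound
for the increments has the power $1/2$, against $p>2$ in \cite{DKMR}; on
bounded intervals this power is classical \cite{BJR}. The general entropy
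inequalities of \cite{DKMR} are neither used nor reproved.

Section~\ref{sec:Gauss} gives two lemmas on Wiener integrals.
Section~\ref{sec:mBm} derives the growth bounds for mBm, and
Section~\ref{sec:estimation} treats the linear and Ornstein--Uhlenbeck models.
The main result, Theorem~\ref{th:main}, rests on Lemma~\ref{l:parts} and
Theorem~\ref{th:linear}. A reader interested only in it may skip
Subsections~\ref{ss:analytic}, \ref{ss:power} and~\ref{ss:linmodel}.

\section{Pathwise representation and upper bounds for Wiener integrals}
\label{sec:Gauss}
Let $Z=W_1+iW_2$, where $W_1,W_2$ are independent standard Wiener processes,
and let $\norm{\cdot}$ be the norm of the complex space $L^2(0,\infty)$. For
$f$ in this space, the real and imaginary parts of $\int_0^\infty f\,dZ$ are
independent centered Gaussian variables, each of variance $\norm f^2$. Being a
bounded linear map, the Wiener integral commutes with Bochner integrals. Thus,
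for jointly measurable $f_y(u)$,
\begin{equation}\label{eq:Fubini}
\int_0^\infty\!\Bigl(\int_0^\infty f_y\,dZ\Bigr)dy
=\int_0^\infty\!\Bigl(\int_0^\infty f_y\,dy\Bigr)dZ\quad\text{a.\,s.,}
\quad\text{if }\int_0^\infty\norm{f_y}dy<\infty.
\end{equation}

\subsection{Wiener integral as a Lebesgue integral}
Put
\[
V(u)=\int_0^ue^{v-u}\,dZ(v),\qquad
\sigma(u)=\bigl(\E\abs{V(u)}^2\bigr)^{1/2}=\bigl(1-e^{-2u}\bigr)^{1/2}
\le\sqrt{2u}\wedge1.
\]

\begin{lemma}\label{l:parts}
Let $f\in L^2(0,\infty)$ be continuously differentiable on $(0,\infty)$.
Suppose that $(f-f')\sigma$ is integrable and that $f\sigma$ tends to zero at
$0$ and at $\infty$. Then
\[
\int_0^\infty f\,dZ=\int_0^\infty(f-f')V\,du\quad\text{a.\,s.}
\]
\end{lemma}

\begin{proof}
Since $dZ=dV+V\,du$, integration by parts gives, for $0<a<b<\infty$,
\[
\int_a^bf\,dZ=f(b)V(b)-f(a)V(a)+\int_a^b(f-f')V\,du.
\]
Let $a\to0$ and $b\to\infty$, and pass to the limit in $L^1(\P)$, using
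$\E\abs{V}\le\sigma$.
\end{proof}

\subsection{Upper bound for a Gaussian analytic function on the half-plane}
\label{ss:analytic}
For $z=x+iy$ in the half-plane $\Pi=\set{y>0}$, define
\[
F(z)=\int_0^\infty e^{izu}\,dZ(u)=-iz\int_0^\infty e^{izu}Z(u)\,du.
\]
We work with the last expression. It is a.\,s.\ analytic on $\Pi$, because
$\int_0^\infty e^{-u/n}\abs{Z(u)}du$ has finite mean for every $n\ge1$.
Differentiating it and integrating by parts, we get
$F'(z)=\int_0^\infty iue^{izu}\,dZ(u)$. Hence $y\abs{F(z)}^2$ and
$y^3\abs{F'(z)}^2$ are exponentially distributed with means $1$ and $1/2$, and
\begin{equation}\label{eq:expmoment}
\E\exp\set{\tfrac12y^{2j+1}|F^{(j)}(z)|^2}\le2,\qquad j=0,1.
\end{equation}
For $x\ge0$ and $y>0$ write
\[
\ell(y)=1+\abs{\log y},\qquad L(x,y)=\bigl(\log(1+x)+\ell(y)\bigr)^{1/2}.
\]

\begin{lemma}\label{l:analytic}
There is a random variable $\zeta\ge0$ with $\E e^{\zeta^2/16}<\infty$ such
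that, with probability~1, for all $x\ge0$, $y>0$ and $j=0,1$,
\[
|F^{(j)}(x+iy)|\le\zeta\,y^{-j-1/2}L(x,y).
\]
\end{lemma}

\begin{proof}
Let $A$ be the area measure. By \eqref{eq:expmoment}, the variable
\[
M=1+\sum_{j=0}^1\int_\Pi\exp\set{\tfrac12(\im w)^{2j+1}|F^{(j)}(w)|^2}
\frac{dA(w)}{(1+\abs w)^3}
\]
has finite mean. On the disc $K$ with center $z=x+iy$ and radius $y/2$ we have
$\im w\ge y/2$ and $1+\abs w\le2(1+\abs z)$. Since $F^{(j)}(z)$ is the average
of $F^{(j)}$ over $K$, Jensen's inequality gives
\begin{align*}
\exp\set{\tfrac1{16}y^{2j+1}|F^{(j)}(z)|^2}
&\le\frac4{\pi y^2}\int_K\exp\set{\tfrac1{16}y^{2j+1}|F^{(j)}(w)|^2}dA(w)\\
&\le\frac{32(1+\abs z)^3}{\pi y^2}\,M.
\end{align*}
Each of $1$, $\abs{\log y}$ and $\log(1+\abs z)$ is at most $L^2(x,y)$. So the
logarithm of the last expression is at most $(8+\log M)L^2(x,y)$, and we can
take $\zeta=4(8+\log M)^{1/2}$.
\end{proof}

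\section{Almost sure growth of multifractional Brownian motion}\label{sec:mBm}

\subsection{Definition and assumptions}
Let $H\colon[0,\infty)\to(0,1)$ be continuous. The harmonizable mBm \cite{BJR}
is the process $Y_t=\int_\R(e^{itu}-1)\abs u^{-H_t-1/2}\,\Wt(du)$, $t\ge0$,
where $\Wt$ is the Fourier transform of a real white noise. On $(0,\infty)$ we
have $\Wt(du)=2^{-1/2}dZ(u)$ with $Z$ as in Section~\ref{sec:Gauss}, and
$\Wt(-du)$ is the complex conjugate of $\Wt(du)$. Therefore
\begin{equation}\label{eq:def}
Y_t=\re\int_0^\infty\varphi_t\,dZ,\qquad
\varphi_t=\varphi_{t,H_t},\qquad
\varphi_{t,h}(u)=\sqrt2\,\frac{e^{itu}-1}{u^{h+1/2}}.
\end{equation}
The hypotheses of \cite{DKMR} are the following.
\begin{enumerate}[(H1)]
\item $0<h_1\le H_t\le h_2<1$ for all $t\ge0$, where $h_1,h_2$ are constants.
\item $\abs{H_t-H_s}\le D\abs{t-s}^\kappa$ for all $s,t\ge0$, where $D>0$ and
$0<\kappa\le1$.
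\end{enumerate}
We put $h_3=h_1\wedge\kappa$. The letter $C$ denotes nonrandom constants that
may change from line to line. By scaling,
\begin{equation}\label{eq:scaling}
\norm{\varphi_{t,h}-\varphi_{s,h}}=c(h)\abs{t-s}^h,
\qquad c(h)=\norm{\varphi_{1,h}},
\end{equation}
and $c$ is bounded on $[h_1,h_2]$. In particular, $\norm{\varphi_t}\le C(1+t)$
under (H1). Each of the next two proofs constructs a continuous version of $Y$.
Such a version is unique up to a null set, and all statements refer to it.

\subsection{Linear bound for the trajectories of mBm}

\begin{theorem}\label{th:linear}
Let \textup{(H1)} hold with $h_1>1/2$. Then there is an integrable random
variable $\xi$ such that, with probability~1,
\[
\abs{Y_t}\le(1+t)\xi\quad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Put $\rho(u)=u^{-h_1-1/2}\vee u^{-h_2-1/2}$. Since $|e^{itu}-1|\le2\wedge tu$,
the kernel and its derivative in $u$ satisfy
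\[
\abs{\varphi_t(u)}\le2(2\wedge tu)\rho(u),\qquad
\abs{\varphi_t'(u)}\le\sqrt2\,\bigl(t+\tfrac32t\bigr)\rho(u)\le4t\rho(u).
\]
Thus $\abs{\varphi_t-\varphi_t'}\le4(1+t)\rho$, and $\varphi_t\sigma$ tends to
zero at $0$ and at $\infty$. Moreover,
\[
\E\int_0^\infty\rho\abs V du\le\int_0^\infty\rho\sigma\,du
\le\sqrt2\int_0^1u^{-h_2}\,du+\int_1^\infty u^{-h_1-1/2}\,du<\infty.
\]
By Lemma~\ref{l:parts}, for each $t$,
\[
Y_t=\re\int_0^\infty(\varphi_t-\varphi_t')V\,du\quad\text{a.\,s.}
\]
The right-hand side is continuous in $t$ by dominated convergence, and its
modulus is at most $(1+t)\xi$ with $\xi=4\int_0^\infty\rho\abs V du$.
\end{proof}

\subsection{Power bounds for the trajectories and increments of mBm}
\label{ss:power}
Here $h_1$ may be arbitrarily small, and $\zeta$ is the variable from
Lemma~\ref{l:analytic}.

\begin{theorem}\label{th:power}
Let \textup{(H1)} hold and let $\delta>0$. The following bounds hold with
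probability~1.
\begin{itemize}
\item[$(i)$] For all $t\ge0$, with $C=C(h_1,h_2,\delta)$,
\[
\abs{Y_t}\le C\zeta\bigl(t^{h_2+\delta}\vee1\bigr).
\]
\item[$(ii)$] If \textup{(H2)} also holds, then for all $0\le s<t\le s+1$, with
$C=C(h_1,h_2,\delta,D)$,
\[
\abs{Y_t-Y_s}\le C\zeta\bigl(t^{h_2+\delta}\vee1\bigr)(t-s)^{h_3}
\bigl(1+\abs{\log(t-s)}\bigr)^{1/2}.
\]
\end{itemize}
In both cases $\P(C\zeta>u)\le C_1e^{-C_2u^2}$ for some $C_1,C_2>0$ and all
$u>0$.
\end{theorem}

\begin{proof}
For $h\in[h_1,h_2]$ put $k(h,y)=\sqrt2\,y^{h-1/2}/\Gamma(h+1/2)$ and
\[
B(t,h)=\re\int_0^\infty\bigl(F(t+iy)-F(iy)\bigr)k(h,y)\,dy.
\]
Let $0\le s<t$ and $\Delta=t-s$. The two bounds of Lemma~\ref{l:analytic} give
\[
\abs{F(t+iy)-F(s+iy)}\le2\zeta\,y^{-1/2}(1\wedge\Delta/y)L(t,y),
\]
while $|\partial_h^jk(h,y)|\le Cy^{h-1/2}\ell(y)^j$ for $j=0,1$. By dominated
convergence, $B$ is well defined and continuous, and it can be differentiated
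in $h$ under the integral sign. Substitute $y=\Delta r$ and use
$\ell(\Delta r)\le\ell(\Delta)\ell(r)$ and
$L(t,\Delta r)\le L(t,\Delta)\ell(r)$. For $j=0,1$ this gives
\begin{equation}\label{eq:master}
\begin{split}
|\partial_h^jB(t,h)-\partial_h^jB(s,h)|
&\le C\zeta\Delta^h\ell(\Delta)^jL(t,\Delta)
\int_0^\infty r^{h-1}(1\wedge r^{-1})\ell(r)^2\,dr\\
&\le C\zeta\Delta^h\ell(\Delta)^jL(t,\Delta).
\end{split}
\end{equation}

Next, $F(t+iy)-F(iy)$ is the Wiener integral of $u\mapsto(e^{itu}-1)e^{-yu}$.
The norm of this function is at most $2y^{-1/2}(1\wedge t/y)$, which is
integrable against $k(h,y)\,dy$. Since
$\int_0^\infty e^{-yu}k(h,y)\,dy=\sqrt2\,u^{-h-1/2}$, formula \eqref{eq:Fubini}
shows that $B(t,h)=\re\int_0^\infty\varphi_{t,h}\,dZ$ a.\,s. Hence $B(t,H_t)$
is the continuous version of $Y_t$.

Take $s=0$ in \eqref{eq:master}. As $B(0,h)=0$ and $L^2(t,t)\le2\ell(t)$, we
obtain
\begin{equation}\label{eq:growth}
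|\partial_h^jB(t,h)|\le C\zeta\,t^h\ell(t)^{j+1/2}
\le C\zeta\bigl(t^{h_2+\delta}\vee1\bigr),\qquad t>0,\ j=0,1.
\end{equation}
The case $j=0$ gives $(i)$. For $(ii)$, write
\[
\abs{Y_t-Y_s}\le\abs{B(t,H_s)-B(s,H_s)}
+D\Delta^\kappa\max_{h_1\le h\le h_2}\abs{\partial_hB(t,h)}.
\]
Apply \eqref{eq:master} to the first term and \eqref{eq:growth} to the second,
and use $\Delta\le1$ and $L^2(t,\Delta)\le(1+\log(1+t))\ell(\Delta)$. The tail
bound is Markov's inequality for $e^{\zeta^2/16}$.
\end{proof}

\begin{rem}
Part $(i)$ is \cite[Theorem~3.4]{DKMR}, without the hypothesis (H2). Part
$(ii)$ contains \cite[Theorem~3.8]{DKMR}, in which the last factor is
$\abs{\log(t-s)}^p\vee1$ with $p>2$.
\end{rem}

\subsection{Pathwise integration}\label{ss:integration}
Let $f$ be H\"older of order greater than $1/2$ on $[0,T]$. By Young's theorem
\cite{Young}, the Riemann--Stieltjes integral $\int_0^Tf\,df$ exists. It
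coincides with the pathwise integral used in \cite{DKMR}; see \cite{Zahle}. For
any partition, its left and right Riemann sums add up to $f^2(T)-f^2(0)$, so
\begin{equation}\label{eq:chain}
\int_0^Tf\,df=\tfrac12\bigl(f^2(T)-f^2(0)\bigr).
\end{equation}

Under (H1) and (H2), the trajectories of $Y$ are locally H\"older of every
order less than $h_3$. We need this classical fact only for the estimator below
to be defined. It is contained in Theorem~\ref{th:power}$(ii)$. Alternatively,
for $t\le T$ and $h\in[h_1,h_2]$ the function $|\partial_h\varphi_{t,h}(u)|$ is
dominated by $2(2\wedge Tu)\rho(u)\abs{\log u}\in L^2(0,\infty)$. With
\eqref{eq:scaling} this gives $\norm{\varphi_t-\varphi_s}\le C_T\abs{t-s}^{h_3}$
on $[0,T]$, and Kolmogorov's criterion for Gaussian processes applies.

\section{Drift parameter estimation in models driven by mBm}
\label{sec:estimation}

\subsection{Linear model}\label{ss:linmodel}
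We first recover \cite[Theorem~4.1]{DKMR}.

\begin{theorem}
Let \textup{(H1)} hold and let $X_t=\theta t+Y_t$, $\theta\in\R$. Then
$X_T/T\to\theta$ a.\,s.\ as $T\to\infty$, and
$T^{1-H_T}(X_T/T-\theta)/c(H_T)$ is standard normal for each $T>0$.
\end{theorem}

\begin{proof}
The error equals $Y_T/T$. Apply Theorem~\ref{th:power}$(i)$ with
$\delta<1-h_2$ for the first claim, and \eqref{eq:scaling} with $s=0$ for the
second.
\end{proof}

\subsection{Multifractional Ornstein--Uhlenbeck process}
Let (H1) and (H2) hold with $h_3>1/2$, let $x_0\in\R$, and consider the
equation
\[
X_t=x_0+\theta\int_0^tX_s\,ds+Y_t,\qquad t\ge0.
\]
It is a linear ordinary differential equation for $X-Y$, and its solution is
given by
\begin{equation}\label{eq:solution}
e^{-\theta t}X_t=x_0+\theta\int_0^te^{-\theta s}Y_s\,ds+e^{-\theta t}Y_t.
\end{equation}
Since $X-Y$ is continuously differentiable, \eqref{eq:chain} applies to $X$.
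As in \cite{EMESO}, the least-squares estimator therefore takes the form
\begin{equation}\label{eq:estimator}
\hat\theta_T=\frac{\int_0^TX_t\,dX_t}{\int_0^TX_t^2\,dt}
=\frac{X_T^2-x_0^2}{2\int_0^TX_t^2\,dt}.
\end{equation}

Let $g\ge0$ be measurable with $\int_0^\infty(1+t)g(t)\,dt<\infty$. By
\eqref{eq:Fubini} and \eqref{eq:def}, the variable $\int_0^\infty g(t)Y_t\,dt$
is Gaussian with variance $\|\int_0^\infty g(t)\varphi_t\,dt\|^2$. For
$0<u\le1$ we have $-\re\varphi_t(u)\ge(1-\cos tu)u^{-h_1-1/2}\ge0$, and so
\begin{equation}\label{eq:variance}
\Var\int_0^\infty g(t)Y_t\,dt
\ge\int_0^1\Bigl(\int_0^\infty g(t)(1-\cos tu)\,dt\Bigr)^2\frac{du}{u^{2h_1+1}}.
\end{equation}

We come to the main theorem, which is \cite[Theorem~4.3]{DKMR}.

\begin{theorem}\label{th:main}
Let \textup{(H1)} and \textup{(H2)} hold with $h_3>1/2$, and let $x_0\in\R$ and
$\theta>0$. Then $\hat\theta_T\to\theta$ a.\,s.\ as $T\to\infty$.
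\end{theorem}

\begin{proof}
By \eqref{eq:solution} and Theorem~\ref{th:linear},
\[
e^{-\theta T}X_T\to U:=x_0+\theta\int_0^\infty e^{-\theta t}Y_t\,dt
\quad\text{a.\,s.}
\]
The variable $U$ is Gaussian, and its variance is positive by
\eqref{eq:variance} with $g(t)=e^{-\theta t}$. Hence $U\ne0$ a.\,s.
L'H\^opital's rule gives $e^{-2\theta T}\int_0^TX_t^2\,dt\to U^2/(2\theta)$,
so
\[
\hat\theta_T=\frac{e^{-2\theta T}(X_T^2-x_0^2)}{2e^{-2\theta T}\int_0^TX_t^2\,dt}
\to\frac{U^2}{U^2/\theta}=\theta\quad\text{a.\,s.}\qedhere
\]
\end{proof}

\begin{rem}
For $\theta>0$, the last ratio in \eqref{eq:estimator} tends to $\theta$
a.\,s.\ for every continuous $H$ satisfying (H1). The proof is the same, except
that for $h_1\le1/2$ the linear bound comes from Theorem~\ref{th:power}$(i)$.
\end{rem}

\begin{rem}\label{rem:general}
The two properties of the noise used above can fail for a centered Gaussian
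process $G$ with smooth trajectories and bounded variance. Place in each
interval $[n,n+1]$ finitely many disjoint smooth bumps of height one, and
multiply all bumps by independent standard normal variables. With enough bumps,
the independent events $\{\max_{[n,n+1]}\abs G>e^{n^2}\}$ have probability at
least $1/2$, so $e^{-\theta t}G_t$ is a.\,s.\ unbounded. If instead $G$ is a
Gaussian multiple of a smooth compactly supported function orthogonal to
$e^{-\theta t}$, then $\int_0^\infty e^{-\theta t}G_t\,dt=0$. This is why the
reduction of \cite{EMESO} has to be supplemented by Theorem~\ref{th:linear} and
\eqref{eq:variance}.
\end{rem}

The same two estimates strengthen the convergence in probability of
\cite[Theorem~4.4]{DKMR} to almost sure convergence.

\begin{theorem}
Let \textup{(H1)} and \textup{(H2)} hold with $h_3>1/2$, and let $x_0\in\R$ and
$\theta=0$. Then $\hat\theta_T\to0$ a.\,s.\ as $T\to\infty$.
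\end{theorem}

\begin{proof}
Now $X=x_0+Y$. For $T\ge1$, apply \eqref{eq:variance} to the indicator of
$[0,T]$. Keeping only $u\le1/T$ and using $1-\cos x\ge x^2/3$ on $[0,1]$, we get
\[
\Var\int_0^TX_t\,dt\ge\frac{T^6}{81}\int_0^{1/T}u^{3-2h_1}\,du
\ge\frac{T^{2+2h_1}}{324}.
\]
Fix $\beta\in(1/2,h_1)$. Bounding the Gaussian density by its maximum gives
\[
\P\Bigl(\Bigl|\int_0^TX_t\,dt\Bigr|\le T^{1+\beta}\Bigr)\le CT^{\beta-h_1},
\]
which is summable along $T=2^n$. By the Borel--Cantelli lemma and the
Cauchy--Schwarz inequality, with probability~1 we have
$\int_0^TX_t^2\,dt\ge T^{1+2\beta}$ for all large $T$ of the form $2^n$. By
monotonicity, $\int_0^TX_t^2\,dt\ge(T/2)^{1+2\beta}$ for all large $T$. The
numerator in \eqref{eq:estimator} is $O(T^2)$ by Theorem~\ref{th:linear}, and
$1+2\beta>2$.
\end{proof}

\end{document}
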